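\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}

\title{Convexity implies closedness for the distributions of a single correspondence with boundedly many values: applications to large games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We fix one finite-valued correspondence on an arbitrary complete atomless probability space, and one conditioning $\sigma$-algebra. If the number of values is bounded, the set of regular conditional distributions of its selections is convex if and only if it is weakly closed, and if and only if it is weakly compact. No richness or countable-generation assumption is needed. The bound can be dropped when there is no divisible coalition, for instance for a one-to-one correspondence on the Lebesgue interval. In that case convexity passes to every subcorrespondence and is equivalent to a condition on pairs of selections. Under either hypothesis, and with a countably generated trait space, convexity is necessary and sufficient for all large games with these action sets and trait-based payoffs to have pure-strategy equilibria.
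\end{abstract}

\section{Introduction}

The distributions of the measurable selections of a correspondence need not form a convex, closed or compact set. The standard example is $F(t)=\{-t,t\}$ on the Lebesgue interval. These regularity properties hold on atomless Loeb spaces \cite{Sun}, and each of them characterizes saturated spaces \cite{KS}. When selections may use a larger $\sigma$-algebra than the correspondence, each characterizes the nowhere equivalence condition of \cite{HSS}. This was proved in \cite{HS} under countable generation, and in \cite{Otsuka}, for regular conditional distributions, without it. The same condition characterizes equilibrium existence in large economies with social types \cite{HSWY}.

These regularity theorems quantify over all correspondences. They pass from convexity to closedness through the underlying space: convexity for all correspondences forces the space to be rich, and richness gives closedness. On a space that is not rich, they say only that some correspondence is irregular. We ask whether the properties imply one another for \emph{one fixed correspondence and one fixed conditioning $\sigma$-algebra}. Closedness implies convexity by Lyapunov's theorem, so the question is the converse.

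Our first main result, Theorem~\ref{thm:bounded}, proves the converse for every correspondence with boundedly many values. Midpoint convexity is already enough. Our second, Theorem~\ref{thm:rigid}, allows finite values of unbounded size, provided there is no divisible coalition (Definition~\ref{def:main}). This includes the case where the value $F(t)$ identifies the agent $t$, the opposite of nowhere equivalence. We show that convexity of the single set then forces regularity of all subcorrespondences. It is equivalent to a condition on pairs of selections, which we call nowhere rigidity. We do not settle the question for infinite values, or for unbounded finite values in the presence of divisible coalitions.

The closest earlier results concern vector measures. By \cite{KR,Knowles}, if the range of a vector measure is convex on \emph{every} measurable set, then it is weakly compact; see \cite[Section IX.1]{DU}. The argument goes back to \cite{L66} and perturbs an extreme point on a small set, so it needs the hypothesis on small sets. We assume convexity only for the whole population, and Example~\ref{ex:triangle} shows that this is strictly weaker. Convexity of a single range is studied in \cite{vMR}, mainly in finite dimensions, where closedness is automatic. Purification with prescribed marginals for absolutely continuous measures is treated in \cite{GKRS}. To our knowledge, neither main theorem was known even for two-valued correspondences and unconditional distributions.

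We apply the results to large games in which agent $t$ chooses from the menu $F(t)$. Under the hypothesis of either theorem, and with a countably generated trait space, convexity characterizes the existence of pure-strategy equilibria in all games with trait-based payoffs. For distinct finite menus on the Lebesgue interval and no traits, existence in all games with a common payoff function implies existence in all games.

Section~\ref{sec:basics} contains definitions and two preliminary lemmas. Section~\ref{sec:main} states the main results, Section~\ref{sec:games} treats large games, and Section~\ref{sec:proof} proves the main results.

\section{Basics}\label{sec:basics}

We fix a complete atomless probability space $(T,\T,\lambda)$, an arbitrary sub-$\sigma$-algebra $\G$, and a Polish space $X$. We also fix a correspondence $F:T\rightrightarrows X$ with nonempty finite values that is measurable, meaning that its graph is in $\T\otimes\B(X)$. We call $t$ an agent and $F(t)$ her menu.

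A $\G$-measurable transition probability from $T$ to $X$ is identified with the measure it induces on $\G\otimes\B(X)$. The \emph{weak topology} is generated by integration against bounded functions that are $\G$-measurable in $t$ and continuous in $x$. It is Hausdorff. Writing $\mu^{f|\G}$ for the regular conditional distribution of $f$ given $\G$, set
\[
\R_F=\{\mu^{f|\G}: f\text{ is a $\T$-measurable selection of }F\}.
\]
For trivial $\G$, this is the set of distributions of selections.

Identify $X$, as a measurable space, with a Borel subset of $[0,1]$. Order, intervals and distances refer to this identification. Write
\[
F(t)=\{f_1(t)<\dots<f_{n(t)}(t)\},\qquad T_j=\{n=j\},\qquad [j]=\{1,\dots,j\},
\]
and put $f_a(t)=f_{n(t)}(t)$ for $a>n(t)$. These functions are measurable by the projection theorem. Let $\HH=\G\vee\sigma(f_1,f_2,\dots)$. On $T_j$, the $\HH$-measurable functions are the $\G\otimes\B(X^j)$-measurable functions of $(t,f_1(t),\dots,f_j(t))$. A \emph{coalition} is a nonnull set in $\HH$.

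A \emph{profile} is a $\T$-measurable map $p=(p_a)_{a\ge1}$ such that $p(t)$ is a probability vector on $[n(t)]$. It is \emph{pure} if its values are unit vectors $e_a$. Let $K$ be the set of profiles, with the weak topology of $L^2(\lambda;\ell^2)$. It is convex and compact.

A \emph{potential} is a bounded $\G\otimes\B(X)$-measurable function $u$. Define a measure $\pi p$ by
\[
\int u\,d(\pi p)=\int_T\sum_a p_a(t)\,u(t,f_a(t))\,d\lambda(t),
\]
and use the same formula for signed vectors. Then $\pi p=\pi\,\E[p|\HH]$, and $\R_F$ is the image under $\pi$ of the pure profiles.

\begin{definition}\label{def:main}
Let $a\ne b$ in $[j]$. A coalition $E\subseteq T_j$ is \emph{$(a,b)$-rigid} if no nonzero bounded $\HH$-measurable function $h$ vanishing off $E$ satisfies
\[
\E[h\,|\,\G\vee\sigma(f_a)]=\E[h\,|\,\G\vee\sigma(f_b)]=0,
\]
that is, $\pi(he_a)=\pi(he_b)=0$. We call $F$ \emph{nowhere rigid} if there is no rigid coalition for any $j,a,b$.

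A coalition $E$ is \emph{divisible} if every $\HH$-measurable $\varphi:T\to[0,1]$ vanishing off $E$ equals $\lambda(B|\HH)$ for some $B\in\T$.
\end{definition}

Rigidity and divisibility pass to subcoalitions. A countable union of divisible coalitions is divisible.

\begin{remark}
For $j=2$ and trivial $\G$, rigidity says that the joint law of $(f_1,f_2)$ on $E$ is extreme among the measures with the same marginals \cite{Douglas,L65}. Such a law need not be carried by countably many graphs \cite{Losert}.
\end{remark}

\begin{remark}\label{rem:div}
Suppose that $\T$ is generated by $\HH$, the null sets and a finite partition $D_1,\dots,D_m$. Then no coalition is divisible. Indeed, $\lambda(B|\HH)$ is almost everywhere one of the $2^m$ subsums of the functions $\lambda(D_i|\HH)$, so it can equal $c1_E$ for only countably many constants $c$. In particular, this applies when $T$ is the Lebesgue interval and $t\mapsto F(t)$ is one-to-one.
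\end{remark}

The next two lemmas use standard arguments. Part (ii) of the first is the extreme point argument of \cite{L66,KR}.

\begin{lemma}\label{lem:basic}
\textup{(i)} The map $\pi$ is continuous on $K$, and the compact convex set $\pi K$ is the weak closure of $\R_F$.

\textup{(ii)} Let $p\in K$. Suppose that, for all $a\neq b$, the set $\{p_a>0,\,p_b>0\}$ meets every $(a,b)$-rigid coalition in a null set. Then there is a pure $q$ with $\pi q=\pi p$ and $\operatorname{supp}q(t)\subseteq\operatorname{supp}p(t)$ a.e.
\end{lemma}

\begin{proof}
(i) For uniformly bounded measurable $c_a$, the functional $p\mapsto\int\sum_ap_ac_a\,d\lambda$ is the uniform limit of the same integrals over $\{n\le j\}$. It is therefore continuous on $K$, and so is $\pi$. The Dvoretzky--Wald--Wolfowitz theorem \cite{DWW}, applied on each $T_j$, gives a pure profile that agrees with a given profile on finitely many given continuous linear functionals. Thus the pure profiles are dense in $K$.

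(ii) Let $q$ be an extreme point of the compact convex set of profiles satisfying the two required conditions. If $q$ is not pure, some set $D=\{t\in T_j:q_a,q_b>\delta\}$ with $a\ne b$ and $\delta>0$ is nonnull. For small $\eta>0$, the coalition $E=T_j\cap\{\lambda(D|\HH)>\eta\}$ meets $D$ in a nonnull set, so it is not $(a,b)$-rigid. Take $h$ as in Definition~\ref{def:main} and put $h'=h1_D/\lambda(D|\HH)$ on $E$, and $h'=0$ elsewhere. Then $h'$ is bounded and $\E[h'|\HH]=h$. For small $\varepsilon$, the profiles $q\pm\varepsilon h'(e_b-e_a)$ contradict extremality.
\end{proof}

Recall that $\T$ is \emph{nowhere equivalent} to a sub-$\sigma$-algebra $\mathcal F$ if there is no nonnull $D\in\T$ on which the two agree up to null sets. In that case there is a uniform random variable independent of $\mathcal F$ \cite[Theorem 1]{Otsuka}.

\begin{lemma}\label{lem:closed}
The set $\{\lambda(B|\HH):B\in\T\}$ is norm closed in $L^1$.
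\end{lemma}

\begin{proof}
Choose a maximal family $D_1,D_2,\dots$ of disjoint nonnull sets on each of which $\T$ and $\HH$ agree up to null sets. Let $D_0$ be the remainder and put $w_i=\lambda(D_i|\HH)$. If $D_0$ is nonnull, nowhere equivalence holds on it, so it carries a uniform variable $\zeta$ independent of the trace of $\HH$.

The conditional probabilities are exactly the functions $\sum_{i\geq0}\xi_iw_i$, where $\xi$ is an $\HH$-measurable map into the compact space $\Xi=[0,1]\times\{0,1\}^{\mathbb N}$. Indeed, every $\lambda(B|\HH)$ has this form, and a given $\xi$ is realized by
\[
B=(D_0\cap\{\zeta<\xi_0\})\cup\bigcup_{i\ge1}(D_i\cap\{\xi_i=1\}).
\]
The map $c\mapsto\sum_ic_iw_i(t)$ is continuous on $\Xi$, so its image is compact. An $L^1$ limit $\varphi$ of conditional probabilities therefore lies in this image for a.e.\ $t$. Filippov's implicit function theorem \cite[Theorem 18.17]{AB} gives an $\HH$-measurable $\xi$ with $\varphi=\sum_i\xi_iw_i$ a.e.
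\end{proof}

\section{Regular conditional distributions of a single correspondence}\label{sec:main}

For comparison, we recall part of the characterization that quantifies over all correspondences.

\begin{theorem}[{\cite[Theorem 3]{Otsuka}}]
Let $X$ be infinite and let $\mathcal F\subseteq\T$ be a sub-$\sigma$-algebra. Then $\T$ is nowhere equivalent to $\mathcal F$ if and only if the set of regular conditional distributions of selections is convex for every closed-valued $\mathcal F$-measurable correspondence and every conditioning $\sigma$-algebra contained in $\mathcal F$. The same holds with ``weakly closed'' in place of ``convex''.
\end{theorem}

For our fixed $F$ and $\G$, consider the following properties.
\begin{description}
\item[C0] $\R_F$ contains the midpoint of any two of its elements.
\item[C1] $\R_F$ is convex.
\item[C2] $\R_F$ is weakly closed.
\item[C3] $\R_F$ is weakly compact.
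\item[C4] Every profile can be purified: $\R_F=\pi K$.
\end{description}
Lemma~\ref{lem:basic}(i) gives C2 $\Leftrightarrow$ C3 $\Leftrightarrow$ C4 $\Rightarrow$ C1 $\Rightarrow$ C0.

\begin{theorem}\label{thm:bounded}
If $\sup_t|F(t)|<\infty$, then \textup{C0--C4} are equivalent.
\end{theorem}

\begin{theorem}\label{thm:rigid}
Let $F$ be finite-valued, and suppose that no coalition is divisible. Then \textup{C0--C4} are equivalent to one another and to each of the following.
\begin{description}
\item[NR] $F$ is nowhere rigid.
\item[C5] Every measurable correspondence $F'$ with $\emptyset\ne F'(t)\subseteq F(t)$ satisfies \textup{C0--C4}.
\end{description}
\end{theorem}

For at most two values, the proofs give a criterion with no further hypothesis.

\begin{corollary}\label{cor:two}
If $|F(t)|\le2$ for all $t$, then \textup{C0--C4} hold if and only if every rigid coalition is divisible.
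\end{corollary}

The three results are proved in Section~\ref{sec:proof}. In the following examples $\G$ is trivial.

\begin{example}
For $F(t)=\{-t,t\}$ on the Lebesgue interval, the coalition $(0,1]$ is rigid. Now take $F(t_1,t_2)=\{t_1,2+t_2\}$ on the Lebesgue square. Again the menu identifies the agent. But every nonnull set contains four disjoint translates of a nonnull set, placed at the corners of an axis-parallel rectangle. Giving them alternating signs produces an $h$ with zero marginals. Thus $F$ is nowhere rigid. Purification in this example is classical; see \cite{GKRS}.
\end{example}

\begin{example}\label{ex:triangle}
Let $X=[0,1]\times[3]$. The agents form four groups of mass $1/4$. Group $0$ is a Lebesgue interval, and its agent $s$ has menu $\{s\}\times[3]$. Group $i\in[3]$ is a Lebesgue square, and its agent $(s,y)$ has menu $\{s\}\times([3]\setminus\{i\})$.

An element of $\pi K$ has a density $x(s)/4$, where $x(s)\in[0,3]^3$ has sum $4$. Assign agent $s$ of group $0$ to a largest coordinate of $x(s)$. The remainder lies in $[0,2]^3$ and has sum $3$, so it is a convex combination of permutations of $(2,1,0)$. Groups $1,2,3$ can produce each permutation, and they produce the combination by splitting along $y$. Hence C4 holds.

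If the choices of groups $1,2,3$ are fixed, however, convexity fails. So convexity need not pass to coalitions in Theorem~\ref{thm:bounded}, and C1 does not imply C5 without a hypothesis such as that of Theorem~\ref{thm:rigid}.
\end{example}

\section{Applications to large games}\label{sec:games}

We use the model of \cite[Section 4]{Otsuka}, with individual menus added. The action space $X$ is compact metric. A measurable function $\alpha$ assigns to each agent a trait in a measurable space $(S,\mathcal S)$, and $\G=\sigma(\alpha)$. The set $\mathcal M(S\times X)$ of probability measures carries the topology generated by the bounded Carath\'eodory functions.

A \emph{game} is a strongly $\T$-measurable map $v:T\to C_b(X\times\mathcal M(S\times X))$. It is \emph{trait-based} if it is strongly $\G$-measurable. When $S$ is a singleton, this means that all agents have the same payoff function.

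\begin{definition}
A \emph{pure-strategy equilibrium} is a measurable selection $f$ of $F$ such that, for a.e.\ $t$, the action $f(t)$ maximizes $v_t(\,\cdot\,,\lambda(\alpha,f)^{-1})$ over $F(t)$.
\end{definition}

\begin{theorem}\label{thm:games}
Let $\mathcal S$ be countably generated.
\begin{enumerate}
\item[\textup{(i)}] If $\sup_t|F(t)|<\infty$, then every trait-based game has a pure-strategy equilibrium if and only if $\R_F$ is convex.
\item[\textup{(ii)}] If $F$ is finite-valued and no coalition is divisible, the following are equivalent: every trait-based game has a pure-strategy equilibrium; every game has one; $\R_F$ is convex; $F$ is nowhere rigid.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho(p)$ be the image of $\pi p$ under $(t,x)\mapsto(\alpha(t),x)$. It is continuous in $p$ and determines $\pi p$. Given a game, divide $v_t$ by $1+\|v_t\|$ and set
\[
\Phi(q,p)=\int_T\sum_aq_a(t)\,v_t(f_a(t),\rho(p))\,d\lambda(t).
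\]
Since $X$ is compact, $p\mapsto v_t(\cdot,\rho(p))$ is continuous in the supremum norm. So $\Phi$ is jointly continuous when $v$ is simple. In general, $v$ is an $L^1$ limit of simple functions, and $\Phi$ is continuous as a uniform limit. The Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB} gives $p\in K$ maximizing $\Phi(\cdot,p)$.

The maximizers of $\Phi(\cdot,p)$ are the profiles supported a.e.\ on best replies to $\rho(p)$. A pure $q$ with $\pi q=\pi p$ and $\Phi(q,p)=\Phi(p,p)$ is therefore an equilibrium. For a trait-based game, the second equality follows from the first, so C4 gives an equilibrium. For an arbitrary game, NR gives one by Lemma~\ref{lem:basic}(ii).

Conversely, suppose that every trait-based game has an equilibrium, and fix $p\in K$. Enumerate as $\varphi_1,\varphi_2,\dots$ the products $1_{S'}c$, where $S'$ runs through a countable algebra generating $\mathcal S$, and $c$ through a countable dense subset of the unit ball of $C(X)$. These functions separate measures. The formula
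\[
v_t(x,\rho)=-\sum_i2^{-i}\varphi_i(\alpha(t),x)\int\varphi_i\,d(\rho-\rho(p))
\]
defines a trait-based game. If the pure profile $q$ is an equilibrium of it, then, with $\Phi$ formed from this bounded $v$,
\[
0\le\Phi(q,q)-\Phi(p,q)=-\sum_i2^{-i}\Big(\int\varphi_i\,d(\rho(q)-\rho(p))\Big)^2 .
\]
Thus $\pi q=\pi p$, which proves C4. Theorems~\ref{thm:bounded} and~\ref{thm:rigid} complete the proof.
\end{proof}

\begin{remark}
Countable generation was used only in the converse. The existence statements hold for arbitrary measurable trait spaces.
\end{remark}

\section{Proofs of Theorems~\ref{thm:bounded} and~\ref{thm:rigid}}\label{sec:proof}

Purifying a profile on a small coalition may change the choices of everyone else. We first confine these changes. We then show that a rigid coalition cannot be purified with the help of a vanishingly small set of outsiders. Both theorems rest on this fact.

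\subsection{Localization}

A profile is \emph{dyadic} on a set if, for one fixed $m$, all its coordinates there lie in $2^{-m}\mathbb Z$. A profile $s$ that is dyadic on $T$ is an average of $2^m$ pure profiles. Under C0, it therefore satisfies $\pi s\in\R_F$.

For $Z\in\G\otimes\B(X)$, let $T[Z]=\{t:\{t\}\times F(t)\subseteq Z\}\in\HH$. A finite union of such sets is called \emph{self-contained}. The intersection of two self-contained sets is self-contained.

\begin{lemma}\label{lem:flat}
Assume \textup{C0}. If $s$ is dyadic and $U$ is self-contained, there is a profile $s'$ that is pure on $U$, equals $s$ off $U$, and satisfies $\pi s'=\pi s$.
\end{lemma}

\begin{proof}
First let $U=T[Z]$. Change $s$ off $U$ so that each agent there chooses one action outside $Z$. Let $q$ be a pure profile with the same image under $\pi$ as the changed profile. This measure gives the complement of $Z$ mass $\lambda(T\setminus U)$, and agents in $U$ cannot contribute to that mass. Hence, under $q$ too, almost every agent outside $U$ chooses outside $Z$. Restricting the measure to $Z$ gives $\pi(q1_U)=\pi(s1_U)$. Take $s'=q$ on $U$ and $s'=s$ elsewhere.

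For a finite union, apply this to one set after another. Each intermediate profile is dyadic, and agents who are already pure remain pure.
\end{proof}

For an $\HH$-set $E\subseteq T_j$ and $\emptyset\neq I\subseteq[j]$, write $f_I=(f_a)_{a\in I}$. Let $\mu_{E,I}$ be the image of $\lambda|_E$ on $\G\otimes\B(X^{|I|})$ under $t\mapsto(t,f_I(t))$, and let $\lambda_r=\mu_{T_r,[r]}$.

Call $E$ \emph{separated} if there are disjoint intervals $X_1<\dots<X_j$ with $f_a(E)\subseteq X_a$. Every coalition in $T_j$ contains a separated one. Given these intervals, let $L_I$ be the set of agents whose menu consists of exactly one point from each $X_a$, $a\in I$.

\begin{lemma}\label{lem:local}
Let $E\subseteq T_j$ be a separated coalition. Let $\mathcal I$ be a family of nonempty proper subsets of $[j]$ with $\mu_{E,I}\perp\lambda_{|I|}$ for $I\in\mathcal I$. Let $L$ be the union of the $L_I$ over the remaining nonempty proper subsets. For each $\varepsilon>0$ there is a self-contained $U$ with
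\[
\lambda(E\setminus U)<\varepsilon,\qquad\lambda\big(U\setminus(E\cup L)\big)<\varepsilon .
\]
\end{lemma}

\begin{proof}
Put $\nu_I=\lambda_{|I|}$ for $I\in\mathcal I$, and $\nu_{[j]}=\mu_{T_j\setminus E,[j]}$. Since $E\in\HH$, we have $\mu_{E,I}\perp\nu_I$ for every $I$ in $\mathcal I'=\mathcal I\cup\{[j]\}$. Given $\delta>0$, choose finite unions $R_I$ of measurable boxes with $\mu_{E,I}(R_I^c)<\delta$ and $\nu_I(R_I)<\delta$. Also choose $\eta>0$ so that the agents having two distinct actions at distance at most $\eta$ have measure less than $\delta$.

Let $R$ consist of the points of $T\times\prod_aX_a$ whose $I$-projection lies in $R_I$ for every $I\in\mathcal I'$. Write $R$ as a finite union of nonempty boxes $G\times B_1\times\dots\times B_j$, with $G\in\G$ and each $B_a\subseteq X_a$ of diameter at most $\eta$. Let $U$ be the union of the corresponding sets $T[G\times\bigcup_aB_a]$. Then $\lambda(E\setminus U)\le2^j\delta$.

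An agent in $U$ either has two actions at distance at most $\eta$ or belongs to some $L_I$. In the second case, $(t,f_1(t),\dots,f_{|I|}(t))$ lies in the $I$-projection of one of the boxes, and hence in $R_I$ if $I\in\mathcal I'$. So $\lambda(U\setminus(E\cup L))\le(2^j+1)\delta$. Take $\delta$ small.
\end{proof}

\subsection{Rigid coalitions}

The following lemma makes a function integrable by random deletion.

\begin{lemma}\label{lem:thin}
Let $0\le\ell_m\uparrow\ell\le\infty$ be measurable functions on a finite measure space $(\Omega,\tau)$, with $\ell$ finite on a nonnull set $\Omega_1$. There are indices $m_1,m_2,\dots$ with the following property. Suppose that a jointly measurable random set $\Delta$ contains each $\omega$ with probability
\[
P(\omega)=\exp\Big(-\sum_{i\ge1}2^{-i}\ell_{m_i}(\omega)\Big).
\]
Then some outcome satisfies $\tau(\Delta\cap\Omega_1)>0$ and $\int_\Delta\ell^2d\tau<\infty$.
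\end{lemma}

\begin{proof}
Choose $m_i$ with $\tau\{\ell>4^i\ge\ell_{m_i}\}<32^{-i}$. Then
\[
\int_{\{\ell>4^i\}}P\,d\tau\le32^{-i}+e^{-2^i}\tau(\Omega).
\]
Since $\ell^2\le16+\sum_i16^{i+1}1_{\{\ell>4^i\}}$, the integral $\int_\Delta\ell^2d\tau$ has finite expectation. Since $P\ge e^{-\ell}$, the measure $\tau(\Delta\cap\Omega_1)$ has positive expectation.
\end{proof}

The next proposition is the central step. Its random shifts and random cuts of level sets are familiar devices from randomized rounding.

\begin{proposition}\label{prop:key}
Assume \textup{C0}. Let $E\subseteq T_j$ be $(a,b)$-rigid, and suppose that $\mu_{E,I}\perp\lambda_{|I|}$ whenever $\{a,b\}\subseteq I\subsetneq[j]$. Then $E$ contains a divisible coalition.
\end{proposition}

\begin{proof}
The hypotheses pass to subcoalitions, so we may assume that $E$ is separated.

\emph{Step 1: a finite measure on moves.} Let $n_m(t)$ count the dyadic intervals of generation $m$ that meet $F(t)$, so that $n_m\uparrow n$. Take the indices $m_i$ that Lemma~\ref{lem:thin} gives for this sequence. For every $i$, delete each interval of generation $m_i$ with probability $1-e^{-2^{-i}}$, all independently. Let $W\subseteq X$ be what remains. By the lemma, for some outcome the self-contained set $T'=T[T\times W]$ meets $E$ in a coalition and satisfies $\int_{T'}n^2d\lambda<\infty$. Replace $E$ by $E\cap T'$.

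A \emph{move} is a triple $(t,c,c')$ with $t\in T'$ and $c\ne c'$ in $[n(t)]$. The product $\tau$ of $\lambda$ and counting measure is finite on the set of moves. For a potential $u$, put
\[
\nabla u(t,c,c')=u(t,f_{c'}(t))-u(t,f_c(t)).
\]

\emph{Step 2: integer potentials.} Let $\mathcal Q_m$ be the finite partition of $E$ according to the dyadic intervals of generation $m$ that contain $f_1,\dots,f_j$. By rigidity and the Hahn--Banach theorem, the functions $u(t,f_b(t))-u'(t,f_a(t))$, with $u,u'$ potentials, are dense in $L^1(E,\HH)$. Since $X_a$ and $X_b$ are disjoint, we may take $u'=u$.

For real $x,y$, an integer $z$, and $\xi$ uniform on $[0,1]$, the probability that $\lfloor y+\xi\rfloor-\lfloor x+\xi\rfloor\ne z$ is at most $|y-x-z|$. Replacing $u$ by a suitable $\lfloor u+\xi\rfloor$, we obtain, for each $Q\in\mathcal Q_m$, an integer-valued potential $u_{m,Q}$ such that
\begin{equation}\label{eq:exact}
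\nabla u_{m,Q}(t,a,b)=1_Q(t)
\end{equation}
on $E$ outside a set of arbitrarily small measure. Make these measures sum to less than $\lambda(E)$. Then all the identities \eqref{eq:exact} hold on one coalition $E_0\subseteq E$.

Let $\Omega$ be the set of moves at which, for all $m$ and $Q\in\mathcal Q_m$,
\begin{equation}\label{eq:consistent}
\nabla\Big(u_{m,Q}-\sum_{Q'\in\mathcal Q_{m+1},\,Q'\subseteq Q}u_{m+1,Q'}\Big)=0 .
\end{equation}
On $\Omega$, the functions $\ell_m=\sum_{Q\in\mathcal Q_m}|\nabla u_{m,Q}|$ increase to a limit $\ell\le\infty$. The set $\Omega_1=E_0\times\{(a,b)\}$ lies in $\Omega$, and $\ell=1$ on it.

\emph{Step 3: making $\ell$ integrable.} Take new indices $m_i$ from Lemma~\ref{lem:thin}. For each $i$ and each $Q\in\mathcal Q_{m_i}$, mark every point of $\mathbb Z+\frac12$ with probability $1-e^{-2^{-i}}$, all independently. Keep a move in $\Omega$ if, for every $(i,Q)$, no point marked for $(i,Q)$ lies between the values of $u_{m_i,Q}$ at its two ends. A move is kept with exactly the probability in the lemma. Fix an outcome for which the set $\Delta$ of kept moves satisfies
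\begin{equation}\label{eq:integrable}
\int_\Delta\ell\,d\tau<\infty
\end{equation}
and $E'=\{t\in E_0:(t,a,b)\in\Delta\}$ is nonnull.

The set $\Delta$ is the common zero set of $\nabla u$ for countably many integer-valued potentials $u$. These are the potentials in \eqref{eq:consistent} and, for each $(i,Q)$, the number of marked points between $\min u_{m_i,Q}$ and $u_{m_i,Q}$. Composing with a Borel injection $\mathbb Z^{\mathbb N}\to[1,2]$ gives a single potential $w\ge1$ with $\Delta=\{\nabla w=0\}$. In particular, $E'$ is a coalition.

Put $w^*=w1_{X_a\cup X_b}$. For $t\in E'$, the maximizers of $w^*(t,\cdot)$ on $F(t)$ are exactly $f_a(t)$ and $f_b(t)$.

\emph{Step 4: $E'$ is divisible.} Let $\varphi:T\to[0,1]$ be $\HH$-measurable, vanish off $E'$, and take finitely many dyadic values. Let $s=(1-\varphi)e_a+\varphi e_b$ on $E'$. Elsewhere, let $s$ choose the first maximizer of $w^*$.

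Fix $\varepsilon>0$. Apply Lemma~\ref{lem:local} to $E'$ with $\mathcal I=\{I:\{a,b\}\subseteq I\subsetneq[j]\}$, and intersect the resulting set with $T'$ to obtain $U$. Let $s'$ be given by Lemma~\ref{lem:flat}. The profiles $s$ and $s'$ give $w^*$ the same integral, so $s'$ is also supported a.e.\ on maximizers of $w^*$. Hence $s'=(1-\psi)e_a+\psi e_b$ on $E'$, where $\psi\in\{0,1\}$ on $E'\cap U$. Put $\psi=0$ off $E'$.

Let $N$ be the set of agents outside $E'$ whose menus meet $X_a\cup X_b$ and for whom $s'\ne s$. Almost every such agent changes from one maximizer of $w^*$ to another, both in $X_a\cup X_b$. Her move $\omega(t)$ therefore lies in $\Delta$. She is not in the set $L$ of Lemma~\ref{lem:local}, whose members have at most one action in $X_a\cup X_b$. Thus $\lambda(N)<\varepsilon$.

Take $\G$-measurable functions $g_Q$ with $|g_Q|\le1$, and test $\pi s'=\pi s$ against the potential $1_{X_a\cup X_b}\sum_{Q\in\mathcal Q_m}g_Qu_{m,Q}$. Only $E'$ and $N$ contribute to the difference. By \eqref{eq:exact},
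\[
\Big|\int_{E'}(\psi-\varphi)\sum_{Q\in\mathcal Q_m}g_Q1_Q\,d\lambda\Big|\le\int_N\ell(\omega(t))\,d\lambda(t).
\]
On $E$, the $\sigma$-algebras $\G\vee\sigma(\mathcal Q_m)$ increase to $\HH$. Taking the supremum over the $g_Q$ and using martingale convergence gives
\[
\big\|\E[\psi|\HH]-\varphi\big\|_1\le\sup\Big\{\int_D\ell\,d\tau:D\subseteq\Delta,\ \tau(D)<\varepsilon\Big\}.
\]
By \eqref{eq:integrable}, the right side tends to zero with $\varepsilon$. Moreover, $\psi1_U$ is an indicator function within $\varepsilon$ of $\psi$ in $L^1$. By Lemma~\ref{lem:closed}, $\varphi$ is a conditional probability. Another application of that lemma removes the restriction to dyadic values.
\end{proof}

We shall use the following observation twice. If $\mu_{E,I}$ and $\lambda_r$, where $r=|I|$, are not mutually singular, then there are a set $M$ and a constant $C$ with
\begin{equation}\label{eq:comparable}
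\lambda_r(M)>0,\qquad C^{-1}\lambda_r\le\mu_{E,I}\le C\lambda_r\quad\text{on }M.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rigid} and Corollary~\ref{cor:two}}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Lemma~\ref{lem:basic}(ii) gives NR $\Rightarrow$ C5, and C5 $\Rightarrow$ C4 is immediate. It remains to prove C0 $\Rightarrow$ NR.

Suppose that $E\subseteq T_j$ is $(a,b)$-rigid, with $j$ minimal among all rigid coalitions. Since no coalition is divisible, Proposition~\ref{prop:key} gives a set $I$ with $\{a,b\}\subseteq I\subsetneq[j]$ for which \eqref{eq:comparable} holds. Let $a',b'$ be the positions of $a,b$ in $I$. By minimality, the coalition $\{t\in T_r:(t,f_{[r]}(t))\in M\}$ is not $(a',b')$-rigid. Let $h$ witness this.

The image of $h\lambda$ on $\G\otimes\B(X^r)$ is nonzero. By \eqref{eq:comparable}, it has a bounded density $\tilde h$ with respect to $\mu_{E,I}$. The function $h^*(t)=1_E(t)\tilde h(t,f_I(t))$ is nonzero and satisfies
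\[
\pi(h^*e_a)=\pi(he_{a'})=0,\qquad\pi(h^*e_b)=\pi(he_{b'})=0.
\]
This contradicts the rigidity of $E$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
For $j=2$, the singularity hypothesis of Proposition~\ref{prop:key} is vacuous. Under C0, every rigid coalition is therefore exhausted by divisible ones, and so is divisible.

Conversely, assume that rigid coalitions are divisible, and let $p\in K$. Take an extreme point $q$ of the set of $\HH$-measurable profiles with $\pi q=\pi p$. Each nonnull set $\{\delta<q_2<1-\delta\}$ with $\delta>0$ is rigid, by extremality. Hence $\{0<q_2<1\}$ is null or divisible. On it, replace $q_2$ by an indicator function with the same conditional expectation. This proves C4.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}

Assume C0 and $n\le k$, where $k$ is a power of two. It suffices to replace a given profile by a dyadic one with the same image under $\pi$. We proceed from large menus to small ones, passing rounding errors to agents with smaller menus.

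\begin{lemma}\label{lem:round}
Let $j\ge2$ and $p\in K$. Let $Y\in\HH$ satisfy $Y\subseteq\{n\ge j\}$ and $\lambda(T_j\setminus Y)>0$. There are a separated coalition $E\subseteq T_j\setminus Y$ and a profile $p'$ that is dyadic on $E$, equals $p$ on $Y$, and satisfies $\pi p'=\pi p$.
\end{lemma}

\begin{proof}
Replace $p$ by $\E[p|\HH]$ off $Y$. Choose $a$ and a separated coalition $E\subseteq T_j\setminus Y$ on which $p_a\ge1/k$. By shrinking $E$, we can arrange that each $b\in[j]\setminus\{a\}$ satisfies one of the following.
\begin{itemize}
\item[(A)] $\mu_{E,I_b}\le C\lambda_{|I_b|}$ for a constant $C$ and a set $I_b$ with $\{a,b\}\subseteq I_b\subsetneq[j]$.
\item[(B)] $E$ is divisible, or contains no $(a,b)$-rigid coalition.
\end{itemize}
Indeed, if one of the relevant pairs of measures is not singular, \eqref{eq:comparable} gives (A) on a subcoalition. Otherwise, either there is no rigid subcoalition or Proposition~\ref{prop:key} gives a divisible one. Both conditions survive further shrinking. Assign each $b$ one type, and use a common $C$.

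If $b$ has type (B), then for every $\HH$-measurable $\varphi:E\to[0,1]$, extended by zero, there is $B\subseteq E$ with
\begin{equation}\label{eq:B}
\pi\big((\varphi-1_B)(e_b-e_a)\big)=0 .
\end{equation}
This follows from divisibility, or from Lemma~\ref{lem:basic}(ii) applied to the profile equal to $(1-\varphi)e_a+\varphi e_b$ on $E$ and to $e_1$ elsewhere.

Let $b$ have type (A), and put $I=I_b$ and $r=|I|$. For $\varphi$ as above, let $\Lambda_b\varphi$ be the $\HH$-measurable function, vanishing off $T_r$, such that the image of $(\Lambda_b\varphi)\lambda$ under $t\mapsto(t,f_{[r]}(t))$ equals that of $\varphi\lambda$ under $t\mapsto(t,f_I(t))$. For $c\in I$, let $e^b_c$ be the unit vector indexed by the position of $c$ in $I$. Then
\begin{equation}\label{eq:A}
0\le\Lambda_b\varphi\le\Lambda_b1\le C,\qquad\pi\big((\Lambda_b\varphi)e^b_c\big)=\pi(\varphi e_c).
\end{equation}
On $T_r$, write $p(t)=\tilde p(t,f_{[r]}(t))$, where $\tilde p$ is measurable with values in the simplex. For $t\in E$, let $q^b(t)$ be the vector $\tilde p(t,f_I(t))$ placed on the coordinates $I$. Then $\pi(1_Eq^b)=\pi((\Lambda_b1)p)$.

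We first make an exchange that gives the agents with smaller menus some mass on the action corresponding to $a$. Choose a power $\delta$ of $1/2$ with $k\delta\le\min\{1/C,1/(2k)\}$, and put
\[
p^1=p+\delta\sum_{b\text{ of type (A)}}\Big[1_E(q^b-e_a)+(\Lambda_b1)(e^b_a-p)\Big].
\]
This is a profile with $\pi p^1=\pi p$, and $p^1_a\ge1/(2k)$ on $E$. Rounding down the coordinates other than $a$, write
\[
p^1=\sigma+\delta\sum_{b\ne a}\varphi_b(e_b-e_a)\quad\text{on }E.
\]
Here $\sigma$ is a probability vector with coordinates in $\delta\mathbb Z$ and $\sigma_a\ge1/(2k)$. Each $\varphi_b$ is $\HH$-measurable with values in $[0,1)$.

For $b$ of type (B), replace $\varphi_b$ by the indicator function in \eqref{eq:B}. For $b$ of type (A), delete its term on $E$ and add $\delta(\Lambda_b\varphi_b)(e^b_b-e^b_a)$ on $T_{|I_b|}$. Call the result $p'$. By \eqref{eq:B} and \eqref{eq:A}, $\pi p'=\pi p$. It is nonnegative on $E$ because $\sigma_a\ge k\delta$. It is nonnegative elsewhere because each subtracted term $\delta(\Lambda_b\varphi_b)e^b_a$ is bounded by the term $\delta(\Lambda_b1)e^b_a$ added in the exchange. Finally, $p'$ is dyadic on $E$ and unchanged on $Y$.
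\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Fix $\nu\in\pi K$. Call a profile $p$ \emph{rounded} on a set if $2kp$ has integer coordinates a.e.\ there. For $j=k,\dots,2$, we prove that if some profile in $\pi^{-1}(\nu)$ is rounded on $\{n>j\}$, then some such profile is rounded on $\{n\ge j\}$. The hypothesis is vacuous for $j=k$, and all profiles are pure on $T_1$. We thus end with a dyadic profile, and C0 gives $\nu\in\R_F$.

Fix $j$. Consider pairs $(Y,p)$ with $Y\in\HH$, $\{n>j\}\subseteq Y\subseteq\{n\ge j\}$, $\pi p=\nu$, and $p$ rounded on $Y$. Write $(Y,p)\preceq(Y',p')$ if
\[
Y\subseteq Y'\quad\text{and}\quad\lambda(Y\cap\{p\ne p'\})\le\lambda(Y'\setminus Y).
\]
This relation is reflexive and transitive.

\emph{Step 1: if $\lambda(T_j\setminus Y)>0$, then $(Y,p)$ has a successor whose set has larger measure.} Take $E$ and $p'$ from Lemma~\ref{lem:round}. We must reduce the denominator of $p'$ on $E$ to $2k$.

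Since $\sum_c\lfloor2kp'_c\rfloor\ge k$, there is a profile $z\le2p'$ such that $kz$ has integer coordinates. Let $s=2p'-z$ on $Y\cup E$, and $s=z$ elsewhere. Then $s$ is a dyadic profile and $s\le2p'$. Lemma~\ref{lem:local}, with $\mathcal I=\emptyset$, gives a self-contained $U$ with
\[
\lambda(E\setminus U)<\lambda(E)/2,\qquad\lambda(U\cap Y)<\lambda(E)/2 .
\]
Take $s'$ from Lemma~\ref{lem:flat} and put $p''=p'+(s'-s)/2$. This is a profile with $\pi p''=\nu$. It equals $p$ on $Y\setminus U$, and it equals $(z+s')/2$ on $U\cap(Y\cup E)$. Hence it is rounded on $Y''=Y\cup(E\cap U)$. Since $\lambda(E\cap U)>\lambda(U\cap Y)$, we have $(Y,p)\preceq(Y'',p'')$ and $\lambda(Y'')>\lambda(Y)$.

\emph{Step 2: exhaustion.} We use the maximality argument of \cite{BB}. Choose an increasing sequence $(Y_i,p^i)$ such that
\[
\lambda(Y_{i+1})\ge\sup\{\lambda(Y):(Y_i,p^i)\preceq(Y,p)\}-2^{-i}.
\]
Let $Y_\infty=\bigcup_iY_i$. Since $\sum_i\lambda(Y_i\cap\{p^i\ne p^{i+1}\})\le1$, the sequence $p^i(t)$ is eventually constant for a.e.\ $t\in Y_\infty$.

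Let $p^\infty$ be a weak cluster point in $K$. It agrees with this pointwise limit on $Y_\infty$, so it is rounded there. It also satisfies $\pi p^\infty=\nu$ and
\[
\lambda(Y_i\cap\{p^i\ne p^\infty\})\le\lambda(Y_\infty\setminus Y_i).
\]
Thus $(Y_\infty,p^\infty)$ succeeds every $(Y_i,p^i)$. Any successor $(Y,p)$ of it has $\lambda(Y)\le\lambda(Y_{i+1})+2^{-i}$ for all $i$, so $\lambda(Y)=\lambda(Y_\infty)$. By Step 1, $T_j\setminus Y_\infty$ is null. Therefore $p^\infty$ is rounded on $\{n\ge j\}$.
\end{proof}

\end{document}
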